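# Condensation and the Limits of Tree Bandits for ABC

Claude

*Autonomous unpublished manuscript*

**Abstract.** ABC-Tree uses bandits and recursive partitioning to learn a proposal for Approximate Bayesian Computation (ABC). We determine how fast any method can learn the proposal that is optimal for its sampling-efficiency utility. That proposal need not have a density: for a narrow Gaussian likelihood in four dimensions, it puts about 42% of its mass on one point. This condensation governs the regret. Suppose that the prior is uniform and that all acceptance probabilities are at least a fixed $\gamma\in(0,1/8]$. With $K$ equal boxes and $T\ge K$ simulations, the minimax regret is of order $(K/T)^{2/3}$ up to $T=K^4$, and $K^2\log(eT/K^4)/T$ afterwards. Over a sufficiently large ball of $\alpha$-Hölder likelihoods whose maximum lies in the parameter cube $[0,1]^d$, it is $T^{-\eta}$ up to logarithms, where $\eta=\alpha/(2\alpha+d-\min\{\alpha/2,1\})$. The only exception is $d=1$, $\alpha\ge2$, where $\eta=2\alpha/(2\alpha+1)$. A greedy tree algorithm attains these exponents given only $\gamma$ and an upper bound on $\alpha$.

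## 1 Introduction

A likelihood-free sampler can use its past simulations to decide where to simulate next. Concentrating the proposal raises the acceptance rate, but it also makes the importance weights less even. The best compromise depends on the unknown likelihood, so it has to be learned while sampling.

O'Hagan, Kim and Ročková [17] formulate this task as a bandit problem. Their algorithm, ABC-Tree, has an inner loop that learns a proposal on $K$ boxes and an outer loop that refines the boxes. Performance is measured by the regret in a utility. One of their two main utilities is the *sampling efficiency* of Alsing, Wandelt and Feeney [2]. For boxes of equal prior mass, acceptance rates at least $\gamma$ and sufficiently large $T$, their Theorem 3.1 places the minimax regret between $K^2/(\gamma T)$ and $K^2\log^2(T)/(\gamma T)$. That result treats a fixed partition. It does not say what can be gained when the number of boxes grows with the budget.

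In this work we find the limits of both loops for the sampling efficiency, with a uniform prior and a fixed $\gamma\le1/8$.

1. **The optimal proposal can condense.** We give a necessary and sufficient condition under which it places positive mass on a null set of likelihood maximizers (Theorem 2.1). No density is then optimal, so the density formula of [2] has to be amended. Narrow Gaussian likelihoods condense in every dimension $d\ge3$.
2. **Inner loop.** We determine the minimax regret up to constants for all $T\ge K\ge2$ (Theorem 3.1). One of the two logarithms in [17] can be removed and the other cannot. The $K^2/T$ regime begins only after $K^4$ simulations. Before that, the rate is $(K/T)^{2/3}$.
3. **Outer loop.** Over large Hölder balls of likelihoods maximized in the parameter cube, we determine the minimax exponent for every smoothness and dimension (Theorem 4.1). The lower bound covers every adaptive proposal, whether or not it comes from a tree. For $\alpha\ge2$ and $d\ge2$, the exponent is that of a continuum-armed bandit in dimension $d-1$.

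Bandit methods for allocating simulations also appear in stratified sampling [7] and adaptive importance sampling [16]. Those works optimize other criteria, which do not reward acceptance for its own sake. Regularized bandits are closer to our problem. Berthet and Perchet [4] and Fontaine, Berthet and Perchet [9] obtain slow and fast rates for convex losses, and [9] interpolates between them under a margin condition. Ji et al. [11] describe the transition between square-root and logarithmic regret under a Kullback–Leibler penalty. Wang, Hong and Wang [20] analyze greedy sampling under that penalty. Our utility is a ratio of two unknown functionals and has no regularization parameter. Its intermediate rates arise without a margin condition.

For continuum-armed bandits with $\alpha$-Hölder rewards, the average regret is $T^{-\alpha/(2\alpha+d)}$ up to logarithms [6, 14, 19]. No single algorithm attains this rate for all $\alpha$ [15]. The ABC problem does allow adaptation, because the optimal proposal already explores enough. This confirms, over continuous parameter spaces, an intuition that [17] offers for a fixed partition.

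Section 2 describes the optimal proposal. Sections 3 and 4 treat the two loops, and Section 5 concludes. Proofs are in the Appendix.

## 2 Optimal Proposals for Approximate Bayesian Computation

Fix the observed data and the ABC tolerance. Let $\pi$ be the prior on $\Theta$, and let $L(\theta)$ be the probability that a simulation at $\theta$ is accepted. We assume throughout that $0<\gamma\le L\le1$ and that $L$ attains its maximum $M$ at some point $\theta^*$.

For a proposal distribution $Q$ with importance weight $w=d\pi/dQ$, define

$$
A_L(Q)=\int L\,dQ,\qquad B_L(Q)=\int Lw\,d\pi=\int Lw^2\,dQ,\qquad \omega_L(Q)=\frac{A_L(Q)}{B_L(Q)}.
$$

We set $\omega_L(Q)=0$ if $\pi\not\ll Q$ or $B_L(Q)=\infty$. This is the sampling efficiency of [2], and on a partition it is the utility $\omega^2$ of [17]. Write $\omega^*=\omega_L^*=\sup_Q\omega_L(Q)$.

At time $t$, a strategy $\mathcal A$ chooses $Q_t$ using the past and independent randomness. It draws $\theta_t\sim Q_t$ and observes $Y_t\sim\mathrm{Bernoulli}(L(\theta_t))$. As in [17], its regret is

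$$
R_T(\mathcal A,L)=\omega_L^*-\frac1T\sum_{t=1}^T\mathbb E\,\omega_L(Q_t).
$$

The simulated data may consist of $Y_t$ alone. In the worst case over simulators, our lower bounds therefore also cover methods that inspect discrepancies or vary the tolerance.

Since $\int w^2dQ\ge1$ and $\omega_L(\pi)=1$, we have $B_L\ge\gamma$ and $1\le\omega^*\le1/\gamma$. If $L'$ is another likelihood, both $L/L'$ and $L'/L$ are at most $1+\|L-L'\|_\infty/\gamma$. Hence

$$
\sup_Q|\omega_L(Q)-\omega_{L'}(Q)|\le C_\gamma\|L-L'\|_\infty. \tag{2.1}
$$

### 2.1 Sampling Efficiency Revisited

The function

$$
\Psi(s)=2\int\sqrt{sL(1-sL)}\,d\pi,\qquad 0<s\le1/M,
$$

is strictly concave, and it increases on $(0,1/(2M)]$. Denote its maximizer by $1/\lambda$, so that $M\le\lambda\le2M$. We call $g=\lambda-L$ the *gap*.

**Theorem 2.1.** *For any prior, $\omega^*=\Psi(1/\lambda)^{-2}$. This value is attained by*

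$$
Q^*=\sqrt{\omega^*L/g}\;\pi+a\,\delta_{\theta^*},\qquad\text{with weight}\quad w^*=\sqrt{g/(\omega^*L)}, \tag{2.2}
$$

*for some $a\in[0,1/2)$. We have $a>0$ if and only if*

$$
\int(M-2L)\sqrt{\frac{L}{M-L}}\,d\pi>0, \tag{2.3}
$$

*where the integrand is $-\infty$ on $\{L=M\}$. In that case every optimal proposal gives mass $a$ to the $\pi$-null set $\{L=M\}$. Moreover, whenever $\omega_L(Q)>0$,*

$$
D_L(Q):=\omega^*B_L(Q)-A_L(Q)=\omega^*\int L\,(w-w^*)^2\,dQ. \tag{2.4}
$$

*Proof.* See Section A.1.

When $a=0$, formula (2.2) is that of [2]. When $a>0$, the density part cannot absorb all of the mass, and the remainder collects at the maximum. The same mechanism operates in Kingman's model of selection and mutation [12].

If $L$ is a step function on boxes of positive prior mass, then (2.3) fails and $Q^*$ has a step density with respect to $\pi$. By (2.1), such proposals approach $\omega^*$ for every continuous $L$ on the cube with a uniform prior. Allowing atoms thus does not change the benchmark.

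**Example 1.** Let $\pi$ be uniform on $[0,1]^d$, and let $L=M\exp\{-\|\theta-\theta^*\|^2/(2\sigma^2)\}$ with $\theta^*$ interior. For $d=1$, the integral (2.3) is $-\infty$ and there is no atom.

For $d\ge2$, the map $x=L/M$ carries Lebesgue measure on $\mathbb R^d$ to a multiple of $f(x)\,dx/x$, where $f(x)=(\log(1/x))^{d/2-1}$. Formula (A.2) below then gives

$$
\lim_{\sigma\to0}a=\frac{\mathbb E[(1-2X)f(X)]}{2\,\mathbb E[(1-X)f(X)]},\qquad X\sim\mathrm{Beta}(1/2,1/2).
$$

The law of $X$ is symmetric about $1/2$. The limit is therefore zero for $d=2$ and positive for $d\ge3$, where $f$ is strictly decreasing. For $d=4$, we have $\mathbb E f(X)=2\log2$ and $\mathbb E[Xf(X)]=\log2-1/2$, so the limit is $1/(1+2\log2)\approx0.42$.

### 2.2 Our Approach: Counting the Competitors

Several boxes may compete for the mass $a$. Choosing among $m$ of them is a bandit problem with average regret $\Delta\asymp\sqrt{m/T}$. Formula (2.2) limits the number of competitors. A box with gap about $\Delta$ receives density about $\Delta^{-1/2}$, and the total mass is one. Thus $m\lesssim K\sqrt\Delta$, which suggests $\Delta\asymp(K/T)^{2/3}$.

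For a Hölder likelihood, put $\beta=\min\{\alpha,2\}$. A competing cube of side $h$ has gap $O(h^\beta)$ throughout, so it absorbs mass of order at least $h^{d-\beta/2}$. At most $O(h^{-(d-\beta/2)})$ cubes can compete, as if the dimension were $d-\beta/2$. The next two sections make these heuristics precise.

## 3 Inner Loop: Regret on a Fixed Partition

Let $\pi$ be uniform on $\Theta=\{1,\dots,K\}$, with $L(k)$ the acceptance rate of box $k$.

**Theorem 3.1.** *Fix $0<\gamma\le1/8$. For all $T\ge K\ge2$, with constants depending only on $\gamma$,*

$$
\inf_{\mathcal A}\sup_{L\in[\gamma,1]^K}R_T(\mathcal A,L)\asymp
\begin{cases}
(K/T)^{2/3}, & T\le K^4,\\[2pt]
K^2\log(eT/K^4)/T, & T\ge K^4.
\end{cases}
$$

*Algorithm 1 attains the upper bound.*

*Proof.* See Section A.2.

The regret vanishes as soon as $T/K\to\infty$. By comparison, the initialization phase analyzed in [17] takes $K^2\gamma^{-1}\log^2T$ simulations.

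We represent a proposal by its density $u=(u_1,\dots,u_K)$ with respect to $\pi$. Write $\langle u,v\rangle=K^{-1}\sum_ku_kv_k$, and let

$$
\mathcal U=\{u:\langle1,u\rangle=1,\ \min_ku_k\ge\sqrt{\gamma/2}\}.
$$

Put $N=\lceil T/2\rceil$ and $\rho_n=\min\{(n/K)^{1/3},K\}$. Let $\mathcal B_n(v,u)$ be the Bregman divergence of $u\mapsto K^{-1}\sum_k\phi_n(u_k)$, where

$$
\phi_n(y)=\gamma^2n/y-K\rho_N^2\log(y+\rho_N).
$$

> **Algorithm 1 (Inner Loop).** Input: $K,T,\gamma$. Start from $u^{(1)}=(1,\dots,1)$. For $n=1,\dots,N$, with $u=u^{(n)}$:
>
> 1. (Arm pulling) Draw boxes $I,I'$ independently with probabilities $u_k/K$. Observe their acceptances $Y,Y'$.
> 2. (Gradient) Set $X=YY'(u_I^{-2}+u_{I'}^{-2})$ and $\ell^{(n)}_k=\mathbb I\{I=k\}\,K(4/\gamma-X)/u_k$.
> 3. (Update) Set $u^{(n+1)}=\arg\min_{v\in\mathcal U}\{\langle\ell^{(n)},v\rangle+\mathcal B_n(v,u)\}$.
>
> Stop after $T$ simulations.

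This is mirror descent with a hybrid regularizer, a device used for bandits in [5]. Pairing the simulations gives an unbiased estimate of $B\nabla A-A\nabla B$, which points along the gradient of $A/B$.

## 4 Outer Loop: Regret of Adaptive Discretization

Now let $\pi$ be uniform on $\Theta=[0,1]^d$. For $\alpha>0$ and $k=\lceil\alpha\rceil-1$, let $\mathcal H(\alpha,H)$ consist of the functions $L:\mathbb R^d\to[\gamma,1]$ with the following properties:

- The partial derivatives of orders $1,\dots,k$ are bounded by $H$.
- Those of order $k$ are $(\alpha-k)$-Hölder with constant $H$.
- The supremum of $L$ over $\mathbb R^d$ is attained in $\Theta$.

The last property says that the prior's support contains a global maximizer of the likelihood. Define

$$
\eta=\begin{cases}
2\alpha/(3\alpha+2d), & \alpha<2,\\
\alpha/(2\alpha+d-1), & \alpha\ge2,\ d\ge2,\\
2\alpha/(2\alpha+1), & \alpha\ge2,\ d=1.
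\end{cases}
$$

**Theorem 4.1.** *Fix $d\ge1$, $\alpha>0$ and $0<\gamma\le1/8$. The following hold for all sufficiently large $T$, with constants independent of $T$.*

*(a) If $H$ exceeds a constant $H_0(\alpha,d)$, then*

$$
\inf_{\mathcal A}\sup_{L\in\mathcal H(\alpha,H)}R_T(\mathcal A,L)\gtrsim
\begin{cases}(T\log T)^{-\eta}, & \alpha>2,\ d\ge2,\\ T^{-\eta}, & \text{otherwise.}\end{cases}
$$

*(b) For every $H$, Algorithm 2 with any fixed integer $p\ge\alpha$ has regret $O((\log T/T)^\eta)$ uniformly over $\mathcal H(\alpha,H)$. It does not use $\alpha$, $H$ or $T$.*

*(c) If $\alpha\le1$, Algorithm 1 on $K\asymp T^{2d/(3\alpha+2d)}$ equal cubes has regret $O(T^{-\eta})$ uniformly over $\mathcal H(\alpha,H)$.*

*Proof.* See Section A.3.

In the first two cases, $\eta$ lies strictly between the bandit exponent $\alpha/(2\alpha+d)$ and the squared-error regression exponent $2\alpha/(2\alpha+d)$. For $d\ge2$ it stays below $1/2$, however large $\alpha$ is. For $d=1$ it jumps from a left limit of $1/2$ to $4/5$ at $\alpha=2$, where condensation becomes impossible.

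For a dyadic cube $\Omega$, let $\mathcal K_\Omega$ be the kernel of the orthogonal projection of $L^2(\Omega)$ onto polynomials of degree less than $p$. Extend it by zero outside $\Omega\times\Omega$. By scaling, $|\mathcal K_\Omega|\le c_0/|\Omega|$ for a known constant $c_0=c_0(p,d)$. Boundaries are assigned so that the cubes at each depth partition $\Theta$.

> **Algorithm 2 (Outer Loop).** Input: $p,\gamma$. Start from $Q^{(1)}=\pi$. For $j=1,2,\dots$, with $n=2^j$:
>
> 1. (Collect data) Draw $n$ pairs $(\theta_i,Y_i)$ using $Q^{(j)}$, whose weight is $w_j$.
> 2. (Fit a tree) For each dyadic cube $\Omega$ of depth at most $j$, put
> $$\hat L_\Omega(x)=\frac1n\sum_{i=1}^nY_iw_j(\theta_i)\mathcal K_\Omega(x,\theta_i),\qquad v_\Omega=\frac{j\sup_\Omega w_j}{n|\Omega|},$$
> and $\sigma_\Omega=2(d+3)c_0(\sqrt{v_\Omega}+v_\Omega)$.
> 3. (Prune) For each leaf of depth $j$, with center $x$, intersect the intervals $[\hat L_\Omega(x)-2\sigma_\Omega,\hat L_\Omega(x)+2\sigma_\Omega]$ along the path from the leaf to the root. Take the midpoint of the last nonempty intersection and clip it to $[\gamma,1]$. This is the value of $\hat L$ on the leaf.
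> 4. (Regularize) Let $Q^{(j+1)}$ be the optimal proposal (2.2) for the step function $\hat L$.

Step 3 is Lepski's method [13] in the form given by Goldenshluger and Nemirovski [10]. Step 4 is the regularized exploitation of [17], with no exploration bonus. It resembles inverse-gap weighting [1], with the square root of the gap in place of the gap. Our induction over rounds is in the spirit of [18].

## 5 Concluding Remarks

For the sampling efficiency and fixed $\gamma\le1/8$, Theorem 3.1 leaves only constants to improve on boxes of equal prior mass. Theorem 4.1 leaves at most logarithms over the Hölder classes considered. We have not tracked the dependence on $\gamma$ or analyzed CART and BART partitions. Algorithm 2 has order $T^d$ leaves and serves as a statistical benchmark.

The results also bear on the choice of utility. With $Z=\int L\,d\pi$, the effective sample size per simulation is $Z^2/B_L(Q)$. Hence $\omega=(A/Z)(Z/B)$ multiplies the acceptance rate by the effective sample size, each relative to rejection ABC. The second factor alone is maximized by a density proportional to $\sqrt L\,\pi$ [8]. The first factor causes condensation, and the draws at the resulting atom have importance weight zero. Our lower bounds concern this product, and they make no claim about the effective sample size alone.

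## Appendix A Proof of Theorems

**Setting and notation.** Implicit constants depend only on $\gamma$, except in Section A.3, where they may also depend on $\alpha,d,H,p$. We use $\mathrm{KL}(\mathrm{Ber}(x)\|\mathrm{Ber}(y))\le(x-y)^2/\{y(1-y)\}$ together with the chain rule for relative entropy. Two auxiliary lemmas are proved in Section A.4, using only Section A.1.

### A.1 Proof of Theorem 2.1

Let $\nu\ge M$ satisfy $\Psi(1/\nu)>0$, and put $z_\nu=\Psi(1/\nu)^{-2}$. Equivalently, $2\sqrt{z_\nu}\int\sqrt{L(\nu-L)}\,d\pi=\nu$. Expanding the square and using $w\,dQ=d\pi$ gives

$$
\int\left(\sqrt{\nu-L}-\sqrt{z_\nu L}\,w\right)^2dQ=z_\nu B_L(Q)-A_L(Q). \tag{A.1}
$$

In particular $\omega^*\le z_\nu$. Put $u_\nu=\sqrt{z_\nu L/(\nu-L)}$, $s=1/\nu$ and $x=sL$. Then

$$
a_\nu:=1-\int u_\nu\,d\pi=\frac1{\Psi(s)}\int(1-2x)\sqrt{\frac x{1-x}}\,d\pi=\frac{s\Psi'(s)}{\Psi(s)}. \tag{A.2}
$$

At $s=1/M$, the derivative is taken from the left and may be $-\infty$. The formula remains valid there by monotone convergence of the difference quotients.

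Since $1/\lambda$ maximizes the concave function $\Psi$, we have $a:=a_\lambda\ge0$. The inequality is strict exactly when the left derivative at $1/M$ is positive. This is condition (2.3), and it forces $\lambda=M$. Also $a<1/2$, because $\sqrt{x/(1-x)}>\sqrt{x(1-x)}$.

As $u_\lambda$ is integrable, $g>0$ holds $\pi$-almost everywhere. If $a>0$, then $g(\theta^*)=0$. Thus $Q^*=u_\lambda\pi+a\delta_{\theta^*}$ is a probability measure with weight $\sqrt{g/(z_\lambda L)}$. It makes (A.1) vanish at $\nu=\lambda$. This proves $\omega^*=z_\lambda$, (2.2) and (2.4).

Any optimal $Q$ has $w=w^*$, $Q$-almost everywhere. It therefore equals $u_\lambda\pi$ on $\{g>0\}$ and gives mass $a$ to $\{g=0\}$. ∎

We record three consequences. First, $(w^*)^2\le2/\gamma$. Second, $\gamma\le B_L\le D_L+1$ gives

$$
\frac{D_L(Q)}{1+D_L(Q)}\le\omega^*-\omega_L(Q)\le\frac{D_L(Q)}\gamma. \tag{A.3}
$$

Third, $(w-w^*)^2\ge w(\sqrt w-\sqrt{w^*})^2$ gives

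$$
D_L(Q)\ge\gamma\int(\sqrt w-\sqrt{w^*})^2\,d\pi. \tag{A.4}
$$

If $\omega_L(Q)=0$, we set $D_L(Q)=\infty$ and read the left side of (A.3) as one.

### A.2 Proof of Theorem 3.1

**Upper bound.** The optimal density $u^*$ lies in $\mathcal U$, since $(w^*)^2\le2/\gamma$. Here $A(u)=\langle L,u\rangle$ and $B(u)=\langle L,1/u\rangle$. Define, coordinatewise,

$$
G(u)=L\{B(u)+A(u)/u^2\},\qquad\psi(v,u)=\frac1v-\frac1u+\frac{v-u}{u^2}\ge0.
$$

Direct expansion yields

$$
\langle G(u),v-u\rangle=B(u)B(v)\{\omega(v)-\omega(u)\}+A(u)\langle L,\psi(v,u)\rangle. \tag{A.5}
$$

In Algorithm 1 we have $0\le X\le4/\gamma$. Given the past, $\mathbb EY'=A(u)$ and $\mathbb E[Y'u_{I'}^{-2}]=B(u)$. Hence $\mathbb E[X\mid I=k]=G_k(u)$, and $\ell^{(n)}$ has conditional mean $4/\gamma-G(u^{(n)})$.

Constants are orthogonal to $u^{(n)}-u^*$, and $\mathcal B_n-\mathcal B_{n-1}=\gamma^2\langle1,\psi\rangle$. Therefore (A.5) implies

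$$
\mathbb E\langle\ell^{(n)},u^{(n)}-u^*\rangle\ge\gamma^2\,\mathbb E[\omega^*-\omega(u^{(n)})]+\mathbb E[(\mathcal B_n-\mathcal B_{n-1})(u^*,u^{(n)})].
$$

The optimality condition for the update and the three-point identity for Bregman divergences give

$$
\langle\ell^{(n)},u^{(n)}-u^*\rangle\le\mathcal B_n(u^*,u^{(n)})-\mathcal B_n(u^*,u^{(n+1)})+S_n,
$$

where $S_n=\langle\ell^{(n)},u^{(n)}-u^{(n+1)}\rangle-\mathcal B_n(u^{(n+1)},u^{(n)})$. Combining the two displays and telescoping,

$$
\gamma^2\sum_{n\le N}\mathbb E[\omega^*-\omega(u^{(n)})]\le\mathcal B_0(u^*,u^{(1)})+\sum_{n\le N}\mathbb ES_n.
$$

Since $-K\rho_N\le\phi_0'\le0$, the first term on the right is at most $K\rho_N\langle1,|u^*-1|\rangle\le2K\rho_N$.

For $0<y\le K$ and $1\le n\le N$, we claim that

$$
y^2\phi_n''(y)=\frac{2\gamma^2n}y+\frac{K\rho_N^2y^2}{(y+\rho_N)^2}\ge\frac{\gamma^2n}{4\rho_n}.
$$

For $y\le\rho_n$, the first term suffices. For $\rho_n<y\le K$, we have $\rho_n^3=n/K$, and the second term is at least $K\rho_n^2/4=n/(4\rho_n)$.

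The vector $\ell^{(n)}$ is nonnegative and supported on $I$. Put $\zeta=1-u_I^{(n+1)}/u_I^{(n)}$. If $\zeta\le0$, then $S_n\le0$. Otherwise the claim gives

$$
S_n\le\frac{4\zeta}\gamma-\frac{\gamma^2n\zeta^2}{8K\rho_n}\le\frac{32K\rho_n}{\gamma^4n}.
$$

As $\rho_n/n$ decreases, $\rho_N\le\sum_{n\le N}\rho_n/n$. Each $u^{(n)}$ is used at most twice, so

$$
R_T\lesssim\frac1T\sum_{n\le N}\min\{(K/n)^{2/3},K^2/n\}. \tag{A.6}
$$

The two terms cross at $n=K^4$. Summing proves the upper bound.

**Lower bound, many competitors.** Let $\Delta=10^{-6}(K/T)^{2/3}$ and $m=\lfloor K\sqrt\Delta/100\rfloor$. Set $L_0=1/2-\Delta$ on the first $m$ boxes and $L_0=1/8$ elsewhere. For $k\le m$, obtain $L_k$ by adding $2\Delta$ at box $k$.

If $T\le c_1K^4$ for a small absolute constant $c_1$, then $m\ge128$ and $m\ge K\sqrt\Delta/200$. Consequently $T\Delta^2=10^{-9}K\sqrt\Delta\le10^{-6}m$. Also $(m/K)(2\Delta)^{-1/2}\le1/100$. Lemma 1 gives regret at least $\Delta/4$.

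**Lower bound, two competitors.** It remains to treat $T\ge c_1K^4$. Consider

$$
L_\xi=(1/2+\xi,\ 1/2-\xi,\ 1/8,\dots,1/8),\qquad|\xi|\le\xi_0=c_2/K^2,
$$

where $c_2\le1/4$ is chosen below. On a finite space $a=0$. With $x_k=L_\xi(k)/\lambda$, (A.2) therefore reads

$$
\sum_k(1-2x_k)\sqrt{x_k/(1-x_k)}=0.
$$

For $k\ge3$ we have $1/16\le x_k\le1/4$, so the summand is at least $1/8$. Each of the first two summands is at least $-(1-\max_kx_k)^{-1/2}$. Hence $1-\max_kx_k\lesssim K^{-2}$, a bound that is trivial for $K=2$. The first two gaps differ by at most $2\xi_0$, so

$$
v_\xi(k):=w_\xi^*(k)^2\lesssim K^{-2},\qquad k=1,2. \tag{A.7}
$$

For two parameters put $\tau=|\xi-\xi'|$ and $V=\sum_{k\le2}|v_\xi(k)-v_{\xi'}(k)|$. We show that $V\gtrsim\tau$. Let $b_\xi=\lambda_\xi/\omega_\xi^*\ge\gamma/2$. By (2.2),

$$
b_\xi=L_\xi(1)\{v_\xi(1)+1/\omega_\xi^*\},\qquad v_\xi(2)-v_\xi(1)=b_\xi f(\xi),
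$$

where $f(\xi)=2\xi/(1/4-\xi^2)$. The first equation and (2.1) give $|b_\xi-b_{\xi'}|\le C(V+\tau)$, with $C$ depending only on $\gamma$. Since $f'\ge8$ and $|f|\le9\xi_0$, the second equation gives

$$
V\ge4\gamma\tau-9C\xi_0(V+\tau).
$$

Thus $V\gtrsim\tau$ once $c_2$ is small enough.

By (A.7), $|v_\xi^{1/4}-v_{\xi'}^{1/4}|\gtrsim K^{3/2}|v_\xi-v_{\xi'}|$ on the first two boxes. Hence (A.4) shows that, for every $Q$,

$$
D_{L_\xi}(Q)+D_{L_{\xi'}}(Q)\ge\frac\gamma{2K}\sum_{k\le2}\{v_\xi(k)^{1/4}-v_{\xi'}(k)^{1/4}\}^2\gtrsim K^2\tau^2.
$$

Since $K\tau\le1$, (A.3) gives a lower bound of the same order for the sum of the two utility losses.

Let $e_t(\xi)$ be the expected utility loss at time $t$, and put $\tau_t=c_2(t+K^4)^{-1/2}$. For $\xi\in[-\xi_0,0]$, the histories up to time $t$ under $\xi$ and $\xi+\tau_t$ have relative entropy at most $5t\tau_t^2\le5/16$. Their total variation distance is at most $1/2$. It follows that

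$$
e_t(\xi)+e_t(\xi+\tau_t)\gtrsim K^2/(t+K^4).
$$

Integrating over $\xi$ gives a bound of the same order for the average of $e_t$ over $[-\xi_0,\xi_0]$. This interval does not depend on $t$, so

$$
\sup_\xi R_T(\mathcal A,L_\xi)\gtrsim\frac{K^2}T\sum_{t\le T}\frac1{t+K^4}\gtrsim\frac{K^2}T\log(1+T/K^4).
$$

For $T\ge c_1K^4$, this has the order stated in the theorem. ∎

### A.3 Proof of Theorem 4.1

We call $d=1$, $\alpha\ge2$ the *exceptional case*. In every other case, $\eta=\alpha/(2\alpha+d-\beta/2)$ with $\beta=\min\{\alpha,2\}$.

**Lower bound.** First exclude the exceptional case. Let $\Delta$ be small. Use coordinates $x=(\theta-\theta_c)/r_0$, where $\theta_c$ is the center of $\Theta$ and $r_0\le1/4$ is fixed below. We build a plateau when $\alpha\le2$ and a ridge when $\alpha>2$:

$$
\begin{aligned}
\alpha\le2:&\quad F(x)=\sum_{i=1}^d(|x_i|-b)_+^\alpha, && b=\Delta^{1/(2d)};\\
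\alpha>2:&\quad F(x)=x_1^2+\sum_{i=2}^d(|x_i|-b)_+^\alpha, && b=\{\log(1/\Delta)\}^{-1/(d-1)}.
\end{aligned}
$$

In both cases $\{F<1\}\subset[-2,2]^d$. We claim that

$$
\int_{\{F<1\}}(\Delta+F)^{-1/2}dx\le C(\alpha,d). \tag{A.8}
$$

For the plateau, the region $\|x\|_\infty\le2b$ contributes at most $4^d$. Elsewhere $F\ge(\|x\|_\infty/2)^\alpha$. The inverse square root of this bound is locally integrable, because $\alpha<2d$.

For the ridge, write $F=x_1^2+f(x')$. Integration over $x_1$ gives at most $C\log\{4/(\Delta+f(x'))\}$. The region $\|x'\|_\infty\le2b$ then contributes $O(b^{d-1}\log(4/\Delta))=O(1)$. Elsewhere $f\ge(\|x'\|_\infty/2)^\alpha$, and the logarithmic singularity is integrable. This proves (A.8).

Let $\chi(t)=\exp\{-t/(1-t)\}$ for $0\le t<1$, and $\chi(t)=0$ for $t\ge1$. This function is smooth, with $\chi(0)=1$ and $\chi(t)\le(1-t)_+$. Set

$$
L_0=1/8+(3/8-\Delta)\chi(F).
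$$

On $E=\{F<1\}$ we have $1/2-L_0\ge\Delta+F/4$. By (A.8), $\int_E(1-2L_0)^{-1/2}d\pi\le2r_0^dC(\alpha,d)$. Choose $r_0=r_0(\alpha,d)$ to make this at most $1/100$.

Put $h=\Delta^{1/\alpha}$, and let $x^{(1)},\dots,x^{(m)}$ be the points of $h\mathbb Z^d$ in $\{F=0\}$. Fix a smooth $\varphi$ supported in $(-1/2,1/2)^d$, with $0\le\varphi\le1=\varphi(0)$. Define

$$
L_k=L_0+2\Delta\,\varphi((x-x^{(k)})/h).
$$

The bumps have disjoint supports, which lie in $E$ for small $\Delta$. On bounded sets, the function $(|t|-b)_+^\alpha=(t-b)_+^\alpha+(-t-b)_+^\alpha$ has $\alpha$-Hölder norm bounded uniformly in $b$. Together with $\Delta=h^\alpha$, this shows that $L_k\in\mathcal H(\alpha,H_0)$ for some $H_0(\alpha,d)$.

For the plateau, $m\ge(b/h)^d=\Delta^{1/2-d/\alpha}$. For the ridge, $m\ge\Delta^{-(d-1)/\alpha}/\log(1/\Delta)$. Both bounds tend to infinity as $\Delta\to0$. For a small constant $c$, the condition $T\Delta^2\le10^{-6}m$ holds with $\Delta=cT^{-\eta}$ and $\Delta=c(T\log T)^{-\eta}$, respectively. Lemma 1 proves (a) in these cases.

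In the exceptional case we use Assouad's method. Let $m=\lceil T^{1/(2\alpha+1)}\rceil$ and $\Delta=cm^{-\alpha}$. Take a nonzero smooth odd function $\varphi$ supported in $(-1/2,1/2)$, with $|\varphi|\le1$. For $\xi\in\{\pm1\}^m$, put

$$
L_\xi(\theta)=1/2+\Delta\sum_{k=1}^m\xi_k\varphi(m\theta-k+1/2).
$$

These functions lie in a fixed Hölder ball. They have the same distribution under $\pi$, and hence the same $\lambda$ and $\omega^*$. The function $\sqrt{w^*}=\{(\lambda/L-1)/\omega^*\}^{1/4}$ has derivative in $L$ bounded away from zero. Flipping $\xi_k$ thus changes $\sqrt{w^*}$ only on the $k$th interval, by a squared $L^2$ distance $\gtrsim\Delta^2/m$.

Estimate $\xi_k$ from $Q_t$ by choosing the nearer of the two candidates for $\sqrt{w^*}$ on that interval. By (A.3) and (A.4), the loss of $Q_t$ is $\gtrsim\Delta^2/m$ times the number of wrong signs. For each $\xi$, the relative entropies of the history to its $m$ neighbors sum to at most $C\Delta^2T\le Cc^2m$. For small $c$, their average total variation distance is at most $1/2$. Under uniformly random $\xi$, the expected number of wrong signs is therefore at least $m/4$. The regret is $\gtrsim\Delta^2\asymp T^{-\eta}$, which completes (a).

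**Upper bound.** We prove (b) in three steps.

*Step 1: estimation in round $j$.* Condition on the earlier rounds. The mean of $\hat L_\Omega(x)$ is $\int\mathcal K_\Omega(x,\cdot)L\,d\pi$. The kernel reproduces the Taylor polynomial of $L$ at $x$. The bias is therefore at most $b_\Omega=Ch^\alpha$, where $h$ is the side of $\Omega$.

Each summand of $\hat L_\Omega(x)$ is bounded by $c_0\sup_\Omega w_j/|\Omega|$ and has second moment at most $c_0^2\sup_\Omega w_j/|\Omega|$. By Bernstein's inequality, the deviation from the mean exceeds $\sigma_\Omega$ with probability at most $2e^{-(d+3)j}$. There are $(j+1)2^{jd}$ pairs of a leaf center and a cube containing it. Thus the event $\mathcal E_j$ that none of these deviations occurs has probability at least $1-4^{-j}$.

Work on $\mathcal E_j$. Fix a leaf center $x$ and index the cubes containing it by their depth $l$. We claim that

$$
|\hat L(x)-L(x)|\le2^{d+2}\max\{\sigma_l,b_l\}\qquad\text{for every }l\le j.
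$$

Clipping cannot increase the error. If $b_j>\sigma_j$, the error is at most $3\sigma_j+b_j\le4b_l$. Otherwise let $l_0$ be the smallest depth such that $b_l\le\sigma_l$ for all $l\ge l_0$. The intervals at these depths contain $L(x)$, so they also contain the selected midpoint. The error is thus at most $4\sigma_l$ for $l\ge l_0$. For $l<l_0$, use $\sigma_{l_0}\le2^d\sigma_{l_0-1}\le2^db_{l_0-1}\le2^db_l$. This proves the claim.

Adding the variation of $L$ within a leaf, we obtain

$$
|\hat L(y)-L(y)|\lesssim\sqrt{v_\Omega}+v_\Omega+h^\alpha+n^{-\min\{\alpha,1\}} \tag{A.9}
$$

for every $y\in\Theta$ and every dyadic $\Omega\ni y$ of side $h\ge1/n$.

*Step 2: one round.* Let $\epsilon_j=(j2^{-j})^\eta$, and let $r(\delta)$ be the function in Lemma 2. We show that there is a constant $\Lambda\ge1$ with the following property. Suppose that $0<\delta\le1$, that $r(\delta)\ge\Lambda\epsilon_j$, and that $w_j^2\le8(g+\delta)/\gamma$. Then, on $\mathcal E_j$,

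$$
D_L(Q^{(j+1)})\le r(\delta),\qquad w_{j+1}^2\le2(g+\delta)/\gamma. \tag{A.10}
$$

The function $g$ is nonnegative on all of $\mathbb R^d$. Smoothness gives $g(y')+g(2y-y')-2g(y)\le C\|y-y'\|^\beta$, and hence

$$
g(y')\le2g(y)+C\|y-y'\|^\beta. \tag{A.11}
$$

Fix $y\in\Theta$ and write $G=g(y)+\delta$. Since $r(\delta)\le\delta$, we have $\epsilon_j\le G\le3$.

Outside the exceptional case, let $h$ be the smallest dyadic side with $h^{2\alpha+d-\beta/2}\ge j/n$. Then $1/n\le h\le1$, $h^\alpha\asymp\epsilon_j$ and $n^{-\min\{\alpha,1\}}\le\epsilon_j$. By (A.11), $\sup_\Omega w_j\lesssim\sqrt G+h^{\beta/2}$ on the cube $\Omega\ni y$ of side $h$. As $\beta\le\alpha$,

$$
v_\Omega\lesssim h^{2\alpha-\beta/2}(\sqrt G+h^{\beta/2})\lesssim\epsilon_j^{3/2}\sqrt G+\epsilon_j^2\lesssim\epsilon_jG.
$$

Thus (A.9) gives $|\hat L(y)-L(y)|\lesssim\sqrt{\epsilon_jG}$.

In the exceptional case, (2.2) and (A.11) yield

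$$
\gamma^{-1/2}\ge\int g^{-1/2}d\pi\ge\int_0^{1/2}\{2g(\theta^*)+Ct^2\}^{-1/2}dt.
$$

The last integral diverges as $g(\theta^*)\to0$, so $g\ge g(\theta^*)\gtrsim1$. Apply (A.9) with $h\asymp(j/n)^{1/(2\alpha+1)}$ and $w_j\lesssim1$. The error is $\lesssim\sqrt{\epsilon_j}\lesssim\sqrt{\epsilon_jG}$.

In both cases the error is at most $C\Lambda^{-1/2}\sqrt{r(\delta)G}$, with $C$ independent of $\Lambda$. For large $\Lambda$, Lemma 2 gives (A.10).

*Step 3: induction.* Fix $J\ge1$. We show that $Q^{(J+1)}$ has expected utility loss $O(\epsilon_J)$. Losses are at most $1/\gamma$ and $r(1)\ge1/10$, so we may assume that $\Lambda\epsilon_J\le r(1)$.

Put $r_j=\Lambda\epsilon_J4^{J-j}$, and let $j_0$ be the least integer with $r_{j_0}\le r(1)$. Since $\epsilon_J\ge2^{-J}$ and $r(1)\le1$, we have $J/2\le j_0\le J$. For $j_0\le j\le J$, define $\delta_j$ by $r(\delta_j)=r_j$. The inequality $\epsilon_j\le2\epsilon_{j+1}$ gives $r_j\ge\Lambda\epsilon_j$. Monotonicity of $r(\delta)/\delta$ gives $\delta_{j_0}\ge1/4$ and $\delta_j\le4\delta_{j+1}$.

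Every proposal used by the algorithm has $w^2\le2/\gamma$. The hypothesis of Step 2 therefore holds at $j_0$, whatever happened earlier. On $\mathcal E_j$, (A.10) gives

$$
w_{j+1}^2\le2(g+\delta_j)/\gamma\le8(g+\delta_{j+1})/\gamma,
$$

which is the hypothesis for the next round. Hence $D_L(Q^{(J+1)})\le\Lambda\epsilon_J$, except on an event of probability at most $\sum_{j\ge J/2}4^{-j}\le2\epsilon_J$. By (A.3), the expected loss is $O(\epsilon_J)$. Since $\eta<1$,

$$
R_T\lesssim\frac1T\Big(1+\sum_{J:\,2^J\le T}2^J\epsilon_J\Big)\lesssim(\log T/T)^\eta.
$$

This proves (b).

For (c), let $\bar L$ be the average of $L$ on each of the $K$ cubes. Proposals that are uniform within cubes have the same utility under $L$ and $\bar L$. By Theorem 2.1, such a proposal is optimal for $\bar L$. Since $\|L-\bar L\|_\infty\lesssim K^{-\alpha/d}$, (2.1) and (A.6) give

$$
R_T\lesssim K^{-\alpha/d}+(K/T)^{2/3}\asymp T^{-2\alpha/(3\alpha+2d)}.\qquad∎
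$$

### A.4 Auxiliary Lemmas

The first lemma reduces competition for the condensed mass to the standard bandit lower-bound argument of [3].

**Lemma 1.** *Let $0<\Delta\le1/8$ and $1/8\le L_0\le1/2-\Delta$. Suppose that $E=\{L_0>1/8\}$ satisfies*

$$
\int_E(1-2L_0)^{-1/2}\,d\pi\le1/100.
$$

*Let $\Omega_1,\dots,\Omega_m\subset E$ be disjoint. Suppose that $L_0\le L_k\le L_0+2\Delta\,\mathbb I_{\Omega_k}$, and that $L_k$ takes the value $1/2+\Delta$ at some point $\theta^{(k)}$. If $m\ge128$ and $T\Delta^2\le10^{-6}m$, then every strategy satisfies $\max_kR_T(\mathcal A,L_k)\ge\Delta/4$.*

*Proof.* Apply (A.1) and (A.2) to $L_0$ with $\nu=1/2$, and write $z,u,a$ for $z_\nu,u_\nu,a_\nu$. We have $\pi(E)\le0.01$, and $x=2L_0=1/4$ outside $E$. Thus $0.99\sqrt3/2\le\Psi(2)\le1$, and

$$
1\le z\le1.37,\qquad1/u\le\sqrt3,\qquad a\ge\frac{0.99}{2\sqrt3}-0.01\ge\frac14.
$$

The definition of $z$ also gives $\int(1/2-L_0)u\,d\pi=z\int(L_0/u)\,d\pi=1/4$.

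The proposal $u\pi+a\delta_{\theta^{(k)}}$ has weight at most $1/u$. Under $L_k$, it satisfies

$$
A\ge\frac{1-a}2-\frac14+a\Big(\frac12+\Delta\Big)\ge\frac{1+\Delta}4,
$$

$$
zB\le\frac14+\frac{2\sqrt3\,z\Delta}{100}\le\frac{1+\Delta/5}4.
$$

Hence $\omega^*_{L_k}\ge z+\Delta/2$. On the other hand, (A.1) and $B_{L_0}\ge1/8$ imply that every $Q$ satisfies

$$
\omega_{L_k}(Q)\le\frac{A_{L_0}(Q)+2\Delta Q(\Omega_k)}{B_{L_0}(Q)}\le z+16\Delta Q(\Omega_k).
$$

Let $N_k$ count the simulations in $\Omega_k$. Then $R_T(\mathcal A,L_k)\ge\Delta/2-16\Delta\,\mathbb E_kN_k/T$.

The relative entropy of the history under $L_0$ with respect to that under $L_k$ is at most $38\Delta^2\,\mathbb E_0N_k$. Since $\sum_kN_k\le T$, Pinsker's and Jensen's inequalities give

$$
\frac1m\sum_k\frac{\mathbb E_kN_k}T\le\frac1m+\sqrt{\frac{19\Delta^2T}m}\le\frac1{64}.
$$

The average regret over $k$ is therefore at least $\Delta/4$. ∎

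The second lemma shows that a plug-in proposal tolerates larger estimation errors where the gap is larger. It also shows that the proposal keeps enough density to support the next round. For $0\le\delta\le1$, define

$$
r(\delta)=\int\big(\sqrt{g+\delta}-\sqrt g\big)^2\,dQ^*.
$$

This function is continuous and strictly increasing, with $r(\delta)\le\delta$. The ratio $r(\delta)/\delta=\int(\sqrt{1+g/\delta}+\sqrt{g/\delta})^{-2}dQ^*$ is nondecreasing. Since $g\le2$, we have $r(1)\ge(\sqrt3-\sqrt2)^2>1/10$.

**Lemma 2.** *There is $\kappa=\kappa(\gamma)\in(0,1]$ with the following property. Let $0<\delta\le1$, and let $\hat L:\Theta\to[\gamma,1]$ attain its maximum. Let $\hat Q$ and $\hat w$ be given by (2.2) for $\hat L$. If*

$$
|\hat L-L|\le\kappa\sqrt{r(\delta)(g+\delta)}\quad\text{on }\Theta,
$$

*then $D_L(\hat Q)\le r(\delta)$ and $\hat w^2\le2(g+\delta)/\gamma$.*

*Proof.* Write $\hat\omega,\hat\lambda,\hat g$ for the optimal quantities of $\hat L$. Abbreviate $r=r(\delta)$, $e=\hat L-L$, $D=D_L(\hat Q)$ and $\hat D=D_{\hat L}(Q^*)$. Let $S$ be the signed measure $\hat Q-Q^*$. Since $D_L(Q^*)=D_{\hat L}(\hat Q)=0$, the definition in (2.4) gives

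$$
D+\hat D=\int(\omega^*L-\hat\omega\hat L)(\hat w-w^*)\,d\pi+\int e\,dS. \tag{A.12}
$$

By (2.1), $\|\omega^*L-\hat\omega\hat L\|_\infty\lesssim\kappa\sqrt r$. By (2.4) and Cauchy–Schwarz, $\int|\hat w-w^*|\,d\hat Q\lesssim\sqrt D$. As $\pi=\hat w\hat Q$ and $\hat w^2\le2/\gamma$, the first term of (A.12) is $\lesssim\kappa\sqrt{rD}$.

For the second term, the identity $w^*Q^*=\pi=\hat w\hat Q$ gives $w^*S=(w^*-\hat w)\hat Q$. Since $\sqrt g\lesssim w^*$,

$$
\int\sqrt g\,d|S|\lesssim\sqrt D.
$$

On $W=\{g\le\delta\}$, the integrand defining $r$ is at least $(\sqrt2-1)^2\delta$. Thus $\sqrt\delta\,Q^*(W)\le\sqrt{\delta Q^*(W)}\lesssim\sqrt r$. The measure $S$ has total mass zero, and its negative part is at most $Q^*$. Therefore

$$
\sqrt\delta\,|S|(\Theta)\le2\sqrt\delta\,Q^*(W)+2\int_{W^c}\sqrt g\,d|S|\lesssim\sqrt r+\sqrt D.
$$

Using $|e|\le\kappa\sqrt r(\sqrt g+\sqrt\delta)$ in (A.12), we obtain $D+\hat D\lesssim\kappa(r+\sqrt{rD})$. Hence $D+\hat D\lesssim\kappa r$, which proves the first assertion for small $\kappa$.

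For the second assertion, (A.1) gives $\hat D=\int(\sqrt{\hat g}-\sqrt{\hat\omega\hat L}\,w^*)^2dQ^*$, while $\sqrt g=\sqrt{\omega^*L}\,w^*$. It follows that

$$
\|\sqrt{\hat g}-\sqrt g\|_{L^2(Q^*)}\lesssim\sqrt{\hat D}+\kappa\sqrt r\lesssim\sqrt{\kappa r}.
$$

Suppose that $\hat\lambda\ge\lambda+\delta$. Since $r\le\delta$, we have $|e|\le g+\delta$, and

$$
\sqrt{\hat g}\ge\sqrt{g+\delta-|e|}\ge\sqrt{g+\delta}-\frac{|e|}{\sqrt{g+\delta}}\ge\sqrt{g+\delta}-\kappa\sqrt r.
$$

Consequently

$$
\sqrt r=\|\sqrt{g+\delta}-\sqrt g\|_{L^2(Q^*)}\lesssim\sqrt{\kappa r},
$$

which is impossible for small $\kappa$. Thus $\hat\lambda<\lambda+\delta$, and $\hat g\le g+\delta+|e|\le2(g+\delta)$. Finally, $\hat w^2=\hat g/(\hat\omega\hat L)\le2(g+\delta)/\gamma$. ∎
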